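\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath,url}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathrm{E}}
\def\re{\mathrm{Re}}

\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}

\def\ds{\dots}
\def\sus{\subset}
\def\de{\delta}
\def\cc{\colon}
\def\ep{\varepsilon}
\def\ol{\overline}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{Approximate realistic models close to Rao's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
M.~Klazar modeled a~proofreader by a~finite list of equally likely runs.
We ask how long a~list must be if it is to imitate $n$ independent random
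variables with $q$ values each, $2\le q\le n$, with error at most $\ep$ on
every function of degree at most $t$ with values in $[-1,1]$. For every
fixed $t\ge2$ and $\ep\in(0,1)$, and for arbitrary distributions of the
variables, we construct such a~list with
$O(q^t(n/q)^{\lfloor t/2\rfloor+\ep})$ runs. For uniform variables it
follows that the least number of runs is Rao's bound for orthogonal arrays
of strength $t$, up to a~factor $n^{o(1)}$. In particular,
$n^{\lfloor t/2\rfloor+o(1)}$ runs suffice for a~proofreader of any
efficiency, whereas for small $\ep$ a~random list needs more than $n^{t-1}$
runs. Our lists are not claimed to be exact orthogonal arrays. The main tool
is Behrend's construction, performed simultaneously in many real embeddings
of a~number field.
\end{abstract}

\section{Introduction. $(t,\ep)$-models}

To justify P\'olya's estimate \cite{poly} of the number of errors in a~text,
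M.~Klazar \cite{klaz} replaced the random proofreader with a~{\em realistic
model}. This is a~finite list of runs, all of the same weight, which can in
principle be inspected one after another. His model of a~proofreader with
efficiency $p=k/l$ on a~text of length $n$ has $l^n$ runs, and for irrational
$p$ there is no model. Both difficulties disappear if the list has to answer
only questions of low degree, and only approximately. We determine, up to
a~factor $n^{o(1)}$, how many runs are then needed. The upper bound is
Theorem~\ref{thm_main}, whose proof occupies Section~\ref{sec_proof}. In
Section~\ref{sec_concl} we compare our lists with linear and with random ones,
and we say what remains open.

We write $[n]=\{1,2,\ds,n\}$, $\Z_m=\Z/m\Z$ and $e(y)=\exp(2\pi\mathrm{i}y)$.
In the whole article $t\ge2$ is an integer and
$$
h=\lfloor t/2\rfloor\,.
$$
Let $\Sigma$ be a~finite alphabet. The alphabet $\{0,1\}$ describes one
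proofreader, who does or does not attend to each of the $n$ positions, and
$\{0,1\}^2$ describes two of them.

\begin{defi}[tests and $(t,\ep)$-models]\label{def_model}
Let $X=(X_1,\ds,X_n)$ be independent random variables with values in $\Sigma$,
and let $\ep\ge0$.
\begin{enumerate}
\item A~test of degree $t$ is a~function $T\cc\Sigma^n\to[-1,1]$ that is a~sum
of real functions, each of which depends on at most $t$ coordinates.
\item A~$(t,\ep)$-model of $X$ is an $N$-tuple $(\ol{x}_1,\ds,\ol{x}_N)$ of
words in $\Sigma^n$, called runs, such that every test $T$ of degree $t$
satisfies
$$
{\textstyle
\big|\frac{1}{N}\sum_{j=1}^N T(\ol{x}_j)-\E\,T(X)\big|\le\ep\,.
}
$$
\end{enumerate}
\end{defi}
We bound only the sum $T$, not its summands, and these may cancel heavily.
Thus the definition demands much more than that every $t$ coordinates be
almost independent. If $f\cc\Sigma^n\to\R$ is uniformly within $\de$ of a~test,
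then a~$(t,\ep)$-model gives $\E\,f(X)$ with error at most $\ep+2\de$.

Let $|\Sigma|=q\ge2$ and let every $X_i$ be uniform. Then a~$(t,0)$-model is
the same thing as an {\em orthogonal array} of strength $t$. In 1947,
C.~R.~Rao \cite{rao} proved that such an array has at least
$$
R(n,q,t)=
\begin{cases}
\sum_{i=0}^h\binom{n}{i}(q-1)^i&\text{if $t=2h$}\,,\\[2pt]
q\sum_{i=0}^h\binom{n-1}{i}(q-1)^i&\text{if $t=2h+1$}
\end{cases}
$$
runs. For $n\ge t$ this is $q^t(n/q)^h$, up to factors depending only on $t$.
Research Problem~2.33 in \cite{HSS} asks how far this bound is from the truth
when $q$ and $t$ are fixed and $n$ is large.

For $q=2$, BCH codes give arrays with $O(n^h)$ runs \cite{ABI}. For other
prime powers $q$ they give the exponent $\lceil(t-1)(1-1/q)\rceil$, and in
large characteristic the codes of Yekhanin and Dumer \cite{YD} give
$t-2+\frac{1}{t-1}$. For general $q$, arrays whose size is a~bounded power of
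Rao's bound are constructed in \cite{KLP,HS}. So for large fixed alphabets
these constructions have about twice the exponent of the lower bound. For the
related packing problem of codes with fixed distance, nonlinear constructions
were recently found by Yekhanin \cite{yekh}.

We first observe that Rao's rank argument tolerates errors.

\begin{prop}\label{prop_lower}
Let $n\ge t$ and let a~$(t,\ep)$-model of $X$ have $N$ runs.
\begin{enumerate}
\item If every $X_i$ is uniform on $q$ letters, then $N\ge(1-\ep)R(n,q,t)$.
\item If $\Sigma=\{0,1\}$ and every $p_i=\mathrm{Pr}(X_i=1)$ lies in
$[\de,1-\de]$, where $\de>0$, then $N\ge(\de^{2h}-\ep)\lfloor n/h\rfloor^h$.
\end{enumerate}
\end{prop}
\proof
In both cases we define a~vector $v(x)$ of length at most $1$ for every word
$x$. We let $\Pi$ be the orthogonal projection on the span of
$v(\ol{x}_1),\ds,v(\ol{x}_N)$ and use the function $T(x)=|\Pi v(x)|^2\in[0,1]$.

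1.~Let $\Sigma=\Z_q$. For even $t$, let $\Xi\sus\Z_q^n$ consist of the vectors
with at most $h$ nonzero entries. For odd $t$, let it consist of the vectors
with at most $h$ nonzero entries among the first $n-1$. Then $|\Xi|=R(n,q,t)$,
and differences of elements of $\Xi$ have at most $t$ nonzero entries. We set
$$
v(x)=|\Xi|^{-1/2}\big(e(\xi\cdot x/q)\big)_{\xi\in\Xi}\,.
$$
Then $T$ is a~test of degree $t$ and equals $1$ on every run. By the
orthogonality of characters, $\E\,T(X)=\mathrm{tr}(\Pi)/|\Xi|\le N/|\Xi|$.

2.~We take disjoint sets $I_1,\ds,I_h\sus[n]$ of size $w=\lfloor n/h\rfloor$
and set
$$
{\textstyle
v(x)=w^{-h/2}\big(\prod_{j=1}^h(x_{a_j}-p_{a_j})\big)_{a\in I_1\times\ds\times I_h}\,.
}
$$
Then $T$ is a~test of degree $t$ and is at least $\de^{2h}$ on every run. The
matrix $\E\,v(X)v(X)^{\top}$ is diagonal with entries at most $w^{-h}$, so
$\E\,T(X)\le Nw^{-h}$.
\eproof

Our main result says that these bounds are nearly attained for every degree
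and every alphabet with at most $n$ letters.

\begin{thm}\label{thm_main}
For every $t\ge2$ and $\ep\in(0,1)$ there is a~constant $c=c(t,\ep)$ with the
following property. If $2\le q\le n$ and $X_1,\ds,X_n$ are independent random
variables with arbitrary distributions on an alphabet with $q$ letters, then
$X$ has a~$(t,\ep)$-model with
$$
N\le c\,q^t\,(n/q)^{\lfloor t/2\rfloor+\ep}
$$
runs.
\end{thm}

A~$(t,\ep)$-model remains a~model when $\ep$ is increased. So
Proposition~\ref{prop_lower} and Theorem~\ref{thm_main} yield two corollaries.
The first one settles the approximate version of the problem on Rao's bound,
as far as the exponent is concerned. The second one is about proofreaders.

\begin{cor}\label{cor_rao}
Let $t\ge2$ and $\ep\in(0,1)$ be fixed. The least number of runs in
a~$(t,\ep)$-model of $n$ independent uniform variables with $q$ values is
$$
R(n,q,t)\cdot n^{o(1)}\ \ (n\to\infty)\,,
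$$
uniformly for $2\le q\le n$.
\end{cor}

\begin{cor}\label{cor_proofreader}
Let $t\ge2$, a~real number $p\in(0,1)$ and $\ep$ with
$0<\ep<\min(p,1-p)^{2h}$ be fixed. The least number of runs in
a~$(t,\ep)$-model of $n$ independent bits, each equal to $1$ with probability
$p$, is $n^{\lfloor t/2\rfloor+o(1)}$ as $n\to\infty$.
\end{cor}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

The heart of the matter is the case of uniform variables on a~fixed alphabet.

\begin{prop}\label{prop_fixed}
For all $t,m\ge2$ and $\ep\in(0,1)$ there is a~constant $c=c(t,m,\ep)$ such
that for every $n\in\N$ the uniform random word in $\Z_m^n$ has
a~$(t,\ep)$-model with at most $cn^{h+\ep}$ runs.
\end{prop}

\noindent
Its proof closes this section. In the reduction to it we use the idea of
Zhandry's small-range distributions \cite{zhan}. Below, $C_t$ denotes positive
constants that depend only on $t$ and may change from line to line.

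\medskip\noindent
{\bf Deduction of Theorem~\ref{thm_main} from Proposition~\ref{prop_fixed}. }Let
$m=m(t,\ep)\ge2$ be a~large integer and $P\in[mq,2mq]$ be a~prime. For
$i\in[n]$ we choose a~map $f_i\cc\F_P\to\Sigma$ such that the size of every
fiber $f_i^{-1}(\sigma)$ differs from $P\cdot\mathrm{Pr}(X_i=\sigma)$ by at most
$1$. We set $n'=\lceil n/q\rceil\le2n/q$ and place the positions $i\in[n]$ in
distinct cells $(b_i,a_i)$ of the table $[q]\times[n']$. We also identify
$[q]\times\Z_m$ with a~subset of $\F_P$.

The runs are the words
$$
x(g,y)=\big(f_i(g(b_i,\,y_{a_i}))\big)_{i\in[n]}\,,
$$
where $g$ ranges over the $P^t$ polynomials over $\F_P$ of degree less than
$t$, and $y$ ranges over the runs of a~$(t,\ep/2)$-model of the uniform word in
$\Z_m^{n'}$ given by Proposition~\ref{prop_fixed}. Their number obeys the
stated bound. Let $T$ be a~test of degree $t$. We pass from the average of
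$T(x(g,y))$ to $\E\,T(X)$ in four steps.

1.~For fixed $g$, the function $y\mapsto T(x(g,y))$ is a~test of degree $t$ on
$\Z_m^{n'}$. So, with error at most $\ep/2$, we may take $y$ uniform in
$\Z_m^{n'}$.

2.~For fixed $y$, every summand of $T(x(g,y))$ depends on at most $t$ values of
$g$, and any $t$ values of $g$ at distinct points are independent and uniform.
So, with no error, we may take for $g$ a~uniformly random map
$[q]\times\Z_m\to\F_P$.

3.~Let $E_m$ be the resulting expectation. With $P$ and the $f_i$ unchanged, we
define $E_k$ for every $k\in\N$ in the same way, with $\Z_k$ in place of
$\Z_m$. Consider one summand of $T$, whose positions occupy $b\le t$ columns of
the table. The word $y$ partitions these columns according to equal letters.
Given this partition, the expectation of the summand does not depend on $k$.
A~partition with $j$ classes has probability
$$
k(k-1)\cdots(k-j+1)/k^{b}\,.
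$$
This is a~polynomial in $1/k$ of degree less than $t$, with constant term $1$
if $j=b$ and $0$ otherwise. Hence $E_k=F(1/k)$ for a~polynomial $F$ of degree
less than $t$, and $F(0)=\E\,T(X')$, where $X_i'=f_i(U_i)$ and the $U_i$ are
independent and uniform in $\F_P$. Since $|F(1/k)|\le1$ for $k\in[t]$, the
coefficients of $F$ are at most $C_t$ in absolute value. Thus
$|E_m-\E\,T(X')|\le C_t/m$.

4.~The distributions of $X_i$ and $X_i'$ have total variation distance at most
$q/P\le1/m$. We can therefore write them as
$$
{\textstyle
(1-\frac1m)\mu_i+\frac1m\nu_i\ \text{ and }\ (1-\frac1m)\mu_i+\frac1m\nu_i'\,,
}
$$
with distributions $\mu_i$, $\nu_i$ and $\nu_i'$. The expectation of $T$ under
the product of the distributions $(1-z)\mu_i+z\nu_i$ is a~polynomial in $z$ of
degree at most $t$, and it is bounded by $1$ on $[0,1]$. So its values at $0$
and at $1/m$ differ by at most $C_t/m$. The same holds for the $\nu_i'$, with
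the same value at $0$. Hence $|\E\,T(X')-\E\,T(X)|\le C_t/m$.

The total error is at most $\ep/2+C_t/m$, which is at most $\ep$ for large $m$.
\eproof

For Proposition~\ref{prop_fixed} we need an arithmetic tool and an analytic
one. The arithmetic tool is the main new ingredient.

\begin{prop}\label{prop_maps}
For all $t\ge2$, $s\in\N$ and $\ep>0$ there is a~constant $c=c(t,s,\ep)$ such
that for every $n\in\N$ there exist a~finite Abelian group $G$ with
$|G|\le cn^{h+\ep}$ and maps $\psi_1,\ds,\psi_s\cc[n]\to G$ with the following
property. Let $\emptyset\ne K\sus[s]$, let $a_k,b_k\in[n]$ with $a_k\ne b_k$ be
given for $k\in K$, and suppose that at most $t$ different numbers occur among
the $a_k$ and $b_k$. Then
$$
{\textstyle
\sum_{k\in K}\big(\psi_k(a_k)-\psi_k(b_k)\big)\ne0\,.
}
$$
\end{prop}

The exponent does not depend on $s$, for the following reason. The pairs
$(a_k,b_k)$ form a~multigraph with at most $h$ nontrivial components. If this
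multigraph were known in advance, one convex linear equation of Behrend's type
per component would suffice. An algebraic number can imitate a~different
integer coefficient in each real embedding, and so one system of $h$ equations
can serve all multigraphs at once. The imitation is only approximate, and we
need a~form of Behrend's construction \cite{behr} that withstands small changes
of the coefficients. Digit constructions of this kind are known from the study
of approximate arithmetic progressions, see \cite{RS}.

For $B\ge1$ we call a~set $Y\sus\R$ {\em $B$-robust} if any distinct
$y_1,\ds,y_b\in Y$ with $2\le b\le t$ satisfy
$$
{\textstyle
\big|\sum_{j=1}^b(y_j-y_1)\big|\ge B^{-1}\max_{j,j'}|y_j-y_{j'}|\,.
}
$$
This property is preserved by translations, by dilations and by taking subsets.

\begin{lem}\label{lem_robust}
For every $\gamma\in(0,1)$ there is an integer $B=B(t,\gamma)\ge2$ with the
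following property. If $\Delta\ge1$ and all distances between distinct points
of a~finite set $Y\sus\R$ lie in $[1,\Delta]$, then $Y$ has a~$B$-robust subset
with at least $\frac12(B\Delta)^{-\gamma}|Y|$ elements.
\end{lem}
\proof
We start with Behrend's set. Let $l>2/\gamma$ be an integer and $w$ be a~large
integer. Some sphere centered at the origin contains at least $w^{l-2}/l$
points of $\{0,\ds,w-1\}^l$. We read these points as numbers in base $tw$ and
multiply the numbers by $t$. We get a~set $D\sus\{0,\ds,B-1\}$ of multiples of
$t$, where $B=t(tw)^l$, and $|D|\ge B^{1-\gamma}$ if $w$ is large. If
$2\le b\le t$ and $d_1,\ds,d_b\in D$ satisfy $d_2+\ds+d_b=(b-1)d_1$, then the
corresponding vectors satisfy the same equation, because there are no carries.
By the strict convexity of the ball, $d_1=\ds=d_b$.

Let $B^{r-1}\le\Delta<B^r$. We may assume that $Y\sus[0,B^r)$. Let
$A\sus[0,B^r)$ be the set of real numbers whose integer part has all its $r$
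digits in base $B$ in $D$. If $u$ is uniform in $[-B^r,B^r]$, then for every
$y\in Y$ we have
$$
{\textstyle
\mathrm{Pr}(y+u\in A)=\frac12(|D|/B)^r\ge\frac12(B\Delta)^{-\gamma}\,.
}
$$
So for some $u$ the set $(Y+u)\cap A$ has the required size. We show that it is
$B$-robust.

Its distinct points $y_1,\ds,y_b$ have distinct integer parts. Let $i\ge0$ be
the highest position in which their digits are not all equal. Then
$y_j=y_0+d_jB^i+z_j$, where $y_0$ does not depend on $j$, $d_j\in D$ and
$0\le z_j<B^i$. The sum $\sum_j(d_j-d_1)$ is a~nonzero multiple of $t$. Hence
$$
{\textstyle
\big|\sum_j(y_j-y_1)\big|\ge tB^i-(t-1)B^i=B^i\,,
}
$$
while $|y_j-y_{j'}|<B^{i+1}$ for all $j$ and $j'$.
\eproof

\noindent
{\bf Proof of Proposition~\ref{prop_maps}. }A~{\em pattern} $\Gamma$ is
a~nonempty set $K\sus[s]$ together with ordered pairs $(u_k,v_k)\in[t]^2$,
$u_k\ne v_k$, for $k\in K$. We view it as a~multigraph. Let $V_1,\ds,V_g$ be
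its connected components with at least two vertices. Then $1\le g\le h$. We
choose a~vertex $o_l\in V_l$ for every $l\in[g]$. By joining $o_l$ to each
vertex of $V_l$ by a~path we obtain integers $w_{k,l}(\Gamma)$ such that the
identity
\begin{equation}\label{eq_paths}
\sum_{k\in K}w_{k,l}(\Gamma)\,(y_{u_k}-y_{v_k})=\sum_{v\in V_l}(y_v-y_{o_l})
\end{equation}
holds for all real $y_1,\ds,y_t$. For the remaining pairs
$(k,l)\in[s]\times[h]$ we set $w_{k,l}(\Gamma)=0$.

{\em The coefficients. }There are finitely many patterns. We fix a~totally real
number field $F$ whose degree $d$ is at least their number, for example
$F=\Q(\cos(2\pi/\ell))$ for a~large prime $\ell$. To every pattern $\Gamma$ we
assign its own embedding $\sigma_\Gamma\cc F\to\R$. We choose
$\gamma\in(0,1/d)$ with
$$
h/(1-\gamma d)\le h+\ep
$$
and take $B=B(t,\gamma)$ from Lemma~\ref{lem_robust}. The $d$ embeddings of $F$
together map a~$\Q$-basis of $F$ to a~basis of $\R^d$, and hence they map $F$
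onto a~dense subset of $\R^d$. So there are $\alpha_{k,l}\in F$, for $k\in[s]$
and $l\in[h]$, such that
\begin{equation}\label{eq_approx}
|\sigma_\Gamma(\alpha_{k,l})-w_{k,l}(\Gamma)|<\frac{1}{sB}
\ \text{ for every pattern $\Gamma$}\,.
\end{equation}
Let $O$ be the ring of integers of $F$ and $\omega_1,\ds,\omega_d$ be its
$\Z$-basis. Let $\kappa\in\N$ be such that every $\kappa\alpha_{k,l}$ lies in
$O$. None of these choices depends on $n$, and neither do the positive
constants $c_1,\ds,c_4$ below.

{\em The points. }For $H\in\N$ we consider the box
$$
{\textstyle
S=\big\{\sum_{i=1}^d z_i\omega_i\cc\;z_i\in\{0,1,\ds,H-1\}\big\}\sus O\,.
}
$$
If $x,x'\in S$ are distinct, then $|\sigma(x-x')|\le c_1H$ for every embedding
$\sigma$, where $c_1\ge1$. The product of these $d$ numbers is a~positive
integer, and so each of them is at least $(c_1H)^{1-d}$. Thus, after
a~dilation, Lemma~\ref{lem_robust} applies to every subset of $\sigma(S)$, with
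$\Delta=(c_1H)^d$. We apply it for the $d$ embeddings in turn. We get a~set
$S'\sus S$ such that every $\sigma(S')$ is $B$-robust and
$$
{\textstyle
|S'|\ge H^d\big(\frac12(B(c_1H)^d)^{-\gamma}\big)^d=c_2H^{d(1-\gamma d)}\,.
}
$$
We take the least $H$ for which the right side is at least $n$. Then
$H^{dh}\le c_3n^{h+\ep}$. We choose distinct $x_1,\ds,x_n\in S'$.

{\em The sums. }Let $K$, $a_k$ and $b_k$ be as in the statement. We claim that
at least one of the $h$ numbers
$$
\beta_l=\sum_{k\in K}\alpha_{k,l}\,(x_{a_k}-x_{b_k}),\ \ l\in[h]\,,
$$
is nonzero. We rename the numbers occurring among the $a_k$ and $b_k$
injectively by elements of $[t]$, and so obtain a~pattern $\Gamma$. If $a$ is
renamed as $v$, we set $y_v=\sigma_\Gamma(x_a)$. These real numbers are
distinct and belong to a~$B$-robust set. We choose $l\in[g]$ for which the
diameter $\de$ of $\{y_v\cc\;v\in V_l\}$ is the largest. Then $\de>0$. Also
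$|y_{u_k}-y_{v_k}|\le\de$ for every $k\in K$, because both ends of an edge lie
in one component. By (\ref{eq_paths}) and (\ref{eq_approx}),
$$
\Big|\sigma_\Gamma(\beta_l)-\sum_{v\in V_l}(y_v-y_{o_l})\Big|
<s\cdot\frac{1}{sB}\cdot\de=\frac{\de}{B}\,.
$$
By robustness, the sum over $V_l$ has absolute value at least $\de/B$. Hence
$\beta_l\ne0$, as claimed.

All coordinates of all possible elements $\kappa\beta_l\in O$ in the basis
$\omega_1,\ds,\omega_d$ are smaller in absolute value than $J=c_4H$, for
a~suitable integer $c_4$. So those that are nonzero stay nonzero modulo $JO$.
We set
$$
G=(O/JO)^h\ \text{ and }\
\psi_k(a)=(\kappa\alpha_{k,1}x_a,\,\ds,\,\kappa\alpha_{k,h}x_a)\bmod J\,.
$$
These maps have the stated property and
$|G|=J^{dh}\le c_4^{dh}c_3n^{h+\ep}$.
\eproof

We turn to the analytic tool, which reduces tests to a~norm. For $b\in[t]$ let
$[n]_b$ be the set of $b$-tuples $a=(a_1,\ds,a_b)$ of distinct elements of
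$[n]$. A~function on $[n]_b$ is {\em elementary} if it has the form
$$
a\mapsto u_1(a_1)u_2(a_2)\cdots u_b(a_b),\ \text{ where $u_j\cc[n]\to\C$ and
$|u_j|\le1$}\,.
$$
For $\Phi\cc[n]_b\to\C$ we let $\|\Phi\|$ be the infimum of $\sum_i|\lambda_i|$
over all representations of $\Phi$ as a~finite sum $\sum_i\lambda_i\Phi_i$ with
elementary $\Phi_i$. This is the usual projective tensor norm, with the
diagonals ignored. Products and complex conjugates of elementary functions are
elementary, so $\|\Phi\Phi'\|\le\|\Phi\|\cdot\|\Phi'\|$ and
$\|\ol{\Phi}\|=\|\Phi\|$. Every average of elementary functions has norm at
most $1$. The next lemma is a~standard polarization argument.

\begin{lem}\label{lem_norm}
Let $x$ be a~random word in $\Z_m^n$. Suppose that for every $b\in[t]$ and
every $\xi\in(\Z_m\setminus\{0\})^b$ the function
$$
{\textstyle
\Phi_\xi(a)=\E\,e\big(\frac1m\sum_{j=1}^b\xi_jx_{a_j}\big),\ \ a\in[n]_b\,,
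}
$$
satisfies $\|\Phi_\xi\|\le\de$. Then for every test $T$ of degree $t$, the
number $\E\,T(x)$ differs from the mean of $T$ over $\Z_m^n$ by at most
$C_tm^t\de$.
\end{lem}
\proof
The Fourier expansion of $T$ contains only characters that depend on at most
$t$ coordinates. Let $T_0$ be its constant term, which is the mean of $T$, and
let $T_\xi(a)$ be the coefficient of the character
$y\mapsto e(\frac1m\sum_j\xi_jy_{a_j})$. A~character that depends on $b$
coordinates is described by $b!$ pairs $(\xi,a)$. Therefore
$$
\E\,T(x)-T_0=\sum_{b=1}^t\frac{1}{b!}\sum_{\xi}\sum_{a\in[n]_b}
T_\xi(a)\Phi_\xi(a)\,.
$$
There are at most $m^t$ pairs $(b,\xi)$. So it suffices to prove that
\begin{equation}\label{eq_form}
\Big|\sum_{a\in[n]_b}T_\xi(a)\,u_1(a_1)\cdots u_b(a_b)\Big|\le C_t
\end{equation}
for every elementary function.

For $z_1,\ds,z_b\in\C$ with $|z_j|\le1$ we consider the product distribution
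on $\Z_m^n$ whose $i$-th factor has, with respect to the uniform distribution,
the nonnegative density
$$
{\textstyle
y\mapsto1+\frac1b\sum_{j=1}^b\re\big(z_ju_j(i)e(-\xi_jy/m)\big)\,.
}
$$
For nonzero $\eta\in\Z_m$, the expectation of $e(\eta y/m)$ under this factor
is
$$
{\textstyle
\frac{1}{2b}\big(\sum_{j\cc\xi_j=\eta}z_ju_j(i)+
\sum_{j\cc\xi_j=-\eta}\ol{z_j}\,\ol{u_j(i)}\big)\,.
}
$$
So the expectation of $T$ is a~polynomial of degree at most $t$ in
$z_1,\ol{z_1},\ds,z_b,\ol{z_b}$, and its coefficient of $z_1z_2\cdots z_b$ is
$(2b)^{-b}$ times the sum in (\ref{eq_form}). This polynomial is bounded by $1$
on the unit polydisc. The monomials are linearly independent functions there,
and all norms on a~finite-dimensional space are equivalent. Hence the
coefficients are at most $C_t$ in absolute value, which gives (\ref{eq_form}).
\eproof

It remains to build the model. We add many small waves to obtain nearly
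Gaussian variables, wind these around a~circle, and cut the circle in $m$ arcs.
Sums of many weakly independent vectors were used to imitate Gaussians by
Kuperberg \cite{kupe} and by Kane \cite{kane}. In our construction all the
waves come from one random character of $G$. Each wave contributes, up to
a~negligible remainder, only interactions of pairs of positions, and
Proposition~\ref{prop_maps} annihilates all products of these interactions.

\medskip\noindent
{\bf Proof of Proposition~\ref{prop_fixed}. }We use positive integers $L$,
$\lambda$, $s$ and $M$, where $m$ divides $M$. They are chosen at the end, in
this order, and depend only on $t$, $m$ and $\ep$. We set
$\eta=2\sqrt{\lambda/s}$ and assume that $s$ is so large that $\eta tL\le1$.
Let $G$ and $\psi_1,\ds,\psi_s$ be given by Proposition~\ref{prop_maps}.

We choose independently and uniformly a~character $\chi$ of $G$, numbers
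$\theta_1,\ds,\theta_s\in\{\pm1,\pm\mathrm{i}\}$ and a~shift $\varphi\in\Z_M$.
For $a\in[n]$ we set
$$
Z_a=\eta\sum_{k=1}^s\re\big(\theta_k\chi(\psi_k(a))\big),\quad
\zeta_a=\Big\lfloor\frac{MZ_a}{2\pi}\Big\rfloor\bmod M,\quad
x_a=f(\zeta_a+\varphi)\,,
$$
where $f\cc\Z_M\to\Z_m$ is given by $f(y)=\lfloor my/M\rfloor$ for
$y\in\{0,\ds,M-1\}$. The runs are the words $x$ obtained from all
$N=|G|\cdot4^s\cdot M$ choices. This number obeys the stated bound. We estimate
the norms in Lemma~\ref{lem_norm}. Let $b\in[t]$.

{\em Step 1: low frequencies. }Let $r\in\Z^b$ with $1\le|r_j|\le L$ for every
$j$, and let
$$
{\textstyle
\Psi_r(a)=\E\exp\big(\mathrm{i}\sum_{j=1}^b r_jZ_{a_j}\big),\ \ a\in[n]_b\,.
}
$$
We show that
\begin{equation}\label{eq_low}
\|\Psi_r\|\le\exp(-\lambda)+C/s,\ \text{ where }\
C=16\lambda^2(tL)^4\exp(\lambda(tL)^2)\,.
\end{equation}
We first fix $\chi$ and set $W_k(a)=\sum_jr_j\chi(\psi_k(a_j))$. Then
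$\|W_k\|\le tL$. The expectation over $\theta_1,\ds,\theta_s$ equals
$\prod_{k=1}^sA_k$, where
$$
A_k=\E_\theta\exp\big(\mathrm{i}\eta\,\re(\theta W_k)\big)\,.
$$
Here $\|A_k\|\le1$, because $A_k$ is an average of elementary functions. We
expand the exponential in its power series. The odd terms have mean zero and
$\E_\theta(\re(\theta W_k))^2=|W_k|^2/2$. So the function
$A_k'=1-\frac{\lambda}{s}|W_k|^2$ satisfies
$$
\|A_k-A_k'\|\le\sum_{j\ge4}\frac{(\eta tL)^j}{j!}\le
\frac{16\lambda^2(tL)^4}{s^2}\ \text{ and }\
\|A_k'\|\le1+\frac{\lambda(tL)^2}{s}\,.
$$
We replace the factors one at a~time and get, for every $\chi$,
\begin{equation}\label{eq_replace}
{\textstyle
\big\|\prod_{k=1}^sA_k-\prod_{k=1}^sA_k'\big\|\le C/s\,.
}
\end{equation}
Now we average over $\chi$. We have
$$
A_k'(a)=\Big(1-\frac{\lambda}{s}\sum_jr_j^2\Big)-
\frac{\lambda}{s}\sum_{j\ne j'}r_jr_{j'}\,
\chi\big(\psi_k(a_j)-\psi_k(a_{j'})\big)\,.
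$$
We multiply out $\prod_kA_k'(a)$. One term is the product of the $s$ large
brackets. Every other term is a~multiple of the value of $\chi$ at a~sum of the
kind considered in Proposition~\ref{prop_maps}. This sum is nonzero in $G$, so
the term has mean zero. Hence, for every $a\in[n]_b$,
$$
\E_\chi\prod_{k=1}^sA_k'(a)=\Big(1-\frac{\lambda}{s}\sum_jr_j^2\Big)^s
\in[0,\,\exp(-\lambda)]\,.
$$
This is a~constant function of $a$, so its norm is at most $\exp(-\lambda)$.
Together with (\ref{eq_replace}) this proves (\ref{eq_low}).

For any $r\in\Z^b$ let
$$
{\textstyle
\Psi_r'(a)=\E\,e\big(\frac1M\sum_{j=1}^b r_j\zeta_{a_j}\big)\,.
}
$$
Always $\|\Psi_r'\|\le1$. If $|r_j|\le L$, then $e(r_j\zeta_a/M)$ and
$\exp(\mathrm{i}r_jZ_a)$ differ by at most $2\pi L/M$. We again replace the
factors one at a~time and obtain from (\ref{eq_low}) that
\begin{equation}\label{eq_round}
\|\Psi_r'\|\le\exp(-\lambda)+\frac{C}{s}+\frac{2\pi tL}{M}
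\ \text{ if $1\le|r_j|\le L$ for every $j$}\,.
\end{equation}

{\em Step 2: cutting the circle. }Let $\xi\in(\Z_m\setminus\{0\})^b$. We expand
$$
e(\xi_jf(y)/m)=\sum_{-M/2<r\le M/2}\tau_j(r)\,e(ry/M),\ \ y\in\Z_M\,.
$$
The left side has absolute value $1$, is constant on each of $m$ intervals of
equal length, and has mean zero. Thus $\tau_j(0)=0$, and by summing geometric
series we get $|\tau_j(r)|\le m/|r|$ for $r\ne0$. Averaging over $\varphi$
gives
$$
\Phi_\xi=\sum_{r\in\mathcal{R}}\tau_1(r_1)\cdots\tau_b(r_b)\,\Psi_r'\,,
$$
where $\mathcal{R}$ is the set of $b$-tuples of nonzero integers in
$(-M/2,M/2]$ whose sum is divisible by $M$. For $b=1$ this set is empty and
$\Phi_\xi=0$. Let $b\ge2$ and $\beta=1-\frac{1}{2t}$. By the inequality between
the arithmetic and the geometric mean,
$$
\prod_{j=1}^b|r_j|^{-\beta}\le
\frac1b\sum_{j=1}^b\prod_{j'\ne j}|r_{j'}|^{-\beta b/(b-1)}\,.
$$
In $\mathcal{R}$, any $b-1$ coordinates determine the remaining one. Moreover,
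$\frac{\beta b}{b-1}\ge\frac{t-1/2}{t-1}>1$. It follows that
$$
\sum_{r\in\mathcal{R}}\prod_{j=1}^b|r_j|^{-\beta}\le C_t\,,
$$
uniformly in $M$. If some $|r_j|>L$, then
$\prod_j|r_j|^{-1}\le L^{-1/(2t)}\prod_j|r_j|^{-\beta}$. For these $r$ we use
the bound $\|\Psi_r'\|\le1$, and for the others we use (\ref{eq_round}). We
arrive at
$$
\|\Phi_\xi\|\le C_tm^t\Big(L^{-1/(2t)}+\exp(-\lambda)+\frac{C}{s}+
\frac{2\pi tL}{M}\Big)\,.
$$
The right side does not depend on $n$. The constant $C$ depends only on $t$,
$L$ and $\lambda$. So we can make the right side as small as we please by
choosing $L$, $\lambda$, $s$ and $M$ large, in this order. By
Lemma~\ref{lem_norm}, the runs then form a~$(t,\ep)$-model.
\eproof

\section{Concluding remarks}\label{sec_concl}

The two usual sources of short lists, linear codes and random choice, cannot
give Theorem~\ref{thm_main}. Suppose first that the runs are the words of
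a~linear subspace of $\F_q^n$, and that they form a~$(t,\ep)$-model of the
uniform word with $\ep<1$. The real part of a~nontrivial character that depends
on at most $t$ coordinates is a~test with mean $0$, and its average over the
subspace is $0$ or $1$. So the average is $0$, and the subspace is an exact
orthogonal array. For $q=t=3$, the columns of its generator matrix then form
a~set of $n$ points without three-term arithmetic progressions in $\F_3^r$,
where $N=3^r$. Ellenberg and Gijswijt \cite{EG} proved that such a~set has
$O(2.756^r)$ elements. Hence $N\ge n^{1.08}$ for large $n$, while
Theorem~\ref{thm_main} gives $n^{1+o(1)}$ runs.

Random lists are even longer. A~related fact for the distance from $t$-wise
independence was proved by Alon et al.\ \cite{AAKMRX}.

\begin{prop}\label{prop_random}
For all $t\ge2$ and $p\in(0,1)$ there is an $\ep>0$ with the following
property. Let $X$ consist of $n$ independent bits, each equal to $1$ with
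probability $p$, and let $N\le n^{t-1}$. Then, with probability tending to $1$
as $n\to\infty$, a~list of $N$ independent copies $\ol{x}_1,\ds,\ol{x}_N$ of
$X$ is not a~$(t,\ep)$-model of $X$.
\end{prop}
\proof
We take disjoint sets $I_1,\ds,I_t\sus[n]$ of size $w=\lfloor n/t\rfloor$ and
set
$$
\rho_j(x,y)=\frac1w\sum_{a\in I_j}(x_a-p)(y_a-p),\quad
Y=\prod_{j=1}^t\rho_j,\quad U(x)=\sum_{i=1}^NY(x,\,\ol{x}_i)\,.
$$
The function $U$ has degree at most $t$, and its mean under the distribution of
$X$ is $0$. For fixed $x$, the variables $\rho_j=\rho_j(x,X)$ are independent,
have mean $0$ and lie in $[-1,1]$. By Hoeffding's inequality,
$\mathrm{Pr}(|\rho_j|>u)\le2\exp(-wu^2/2)$, and therefore
$\E\,\rho_j^2\exp(w\rho_j^2/4)=O(1/w)$. Since $|Y|\le\sum_j\rho_j^2$ and
$\exp(z)\le1+z+z^2\exp(|z|)$, we get
$$
\E\exp(\pm wY(x,X)/4)\le1+C_tw^{2-t}\,.
$$
As $N\le n^{t-1}$, Markov's inequality gives
$\mathrm{Pr}(|U(x)|>K)\le2\exp(C_tw-Kw/4)$. We sum this over the $2^n$ words
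$x$. For a~large constant $K=K(t)$ it follows that $U/K$ is a~test of degree
$t$ with probability tending to $1$.

The average of $U$ over the runs is
$\frac1N\sum_{i,i'}Y(\ol{x}_i,\ol{x}_{i'})$. The terms with $i=i'$ contribute
at least $\de^{2t}$, where $\de=\min(p,1-p)$. The other terms have mean $0$ and
variance at most $w^{-t}$, and they are uncorrelated for different pairs
$\{i,i'\}$. So their contribution has second moment at most $2w^{-t}$. Hence
$\ep=\de^{2t}/(2K)$ has the stated property.
\eproof

We have not solved Research Problem~2.33 of \cite{HSS} itself, which is the
case $\ep=0$. Nor do we claim that the uniform distribution on our runs is
close in total variation to an exactly $t$-wise independent distribution. The
constant $c(t,\ep)$ is enormous, because the degree of the number field is
exponential in $s$. It would be interesting to find the true dependence of $N$
on $\ep$.

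Theorem~\ref{thm_main} does restrict the ways in which the exact problem can be
solved. Suppose that for some fixed $q$ and $t$ all orthogonal arrays need
$n^{h+c}$ runs, with $c>0$, as the linear ones do for $q=t=3$. Then a~proof of
this fact cannot be stable under small errors on bounded tests, as Rao's proof
is. Does every fixed alphabet admit exact orthogonal arrays of every fixed
strength $t$ with $n^{\lfloor t/2\rfloor+o(1)}$ runs?

\end{document}
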